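# A Short Proof of the Level Set Conditions for Global Optimality in Nonlinear Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximization of a differentiable functional $g(x(T))$ over the relaxed trajectories of a control system with a compact control set and a free right endpoint, under standard smoothness and growth assumptions. Clarke, Hiriart-Urruty and Ledyaev proved that the validity of the Pontryagin maximum principle on the whole level set of an admissible pair is necessary for its global optimality, and is sufficient if the principle is nondegenerate throughout that set. We give a short, self-contained proof under the same hypotheses. Sufficiency is obtained by adding to a supposedly better control a small amount of a measure of full support, and then differentiating along one line segment. The same idea proves sufficiency for ordinary controls, without assuming that the attainability set is closed.

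**Key words:** Optimal control, Global optimality, Pontryagin maximum principle, Relaxed controls

## 1. Introduction

Fix $T>0$ and a nonempty compact set $\mathbb U\subset\mathbb R^l$. This note concerns the system

$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0. \tag{1.1}$$

An *admissible pair* $(\mathbf x,\mathbf u)$ consists of a measurable *control* $u:[0,T]\to\mathbb U$ and its *trajectory*, the absolutely continuous solution $x:[0,T]\to\mathbb R^n$ of (1.1).

PROBLEM $(\mathcal P)$. *Find an admissible pair for which $g(x(T))$ is largest.*

Put $H(p,x,u)=\langle p,f(x,u)\rangle$, and attach to each admissible pair the solution of

$$\dot p(t)=-H'_x(p(t),x(t),u(t)),\qquad p(T)=g'(x(T)).$$

By the maximum principle (Pontryagin et al., 1962), an optimal pair satisfies

$$H(p(t),x(t),u(t))=\max_{u\in\mathbb U}H(p(t),x(t),u)\quad\text{for a.a. }t\in[0,T]. \tag{1.2}$$

For a single pair, (1.2) does not imply optimality. Clarke, Hiriart-Urruty and Ledyaev (1998) found that it does when it holds for *all* pairs with the same value of $g(x(T))$, relaxed ones included, provided that each of them is *nondegenerate*:

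$$\max_{u\in\mathbb U}H(p(\tau),x(\tau),u)>\min_{u\in\mathbb U}H(p(\tau),x(\tau),u)\quad\text{for some }\tau\in[0,T]. \tag{1.3}$$

Their result is Theorem 2.1 below, and our purpose is to simplify its proof.

Level set tests go back to Strekalovskii (1990), who treated convex functionals and later applied the tests to control problems with convex $g$ (Strekalovskii, 1995). Conditions involving only the feasible points of the level set were given by Hiriart-Urruty and Ledyaev (1996) for maximization over a convex set. Clarke et al. (1997) obtained related conditions in the calculus of variations.

The only earlier proof of Theorem 2.1 that we know is that of Clarke et al. (1998). It projects a supposedly better control onto a sublevel set of the functional, with respect to an integrated weak norm. Weak* compactness yields the projection. Its analysis requires the directional derivative of a nonsmooth functional, a minimax theorem to produce multipliers, and a proof that one multiplier is nonzero.

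We use no auxiliary optimization problem, and hence none of these tools. Join the given control to a better one by a segment, and take the last point of the segment on the level set. The derivative of the functional along the segment is nonnegative there, while the maximum principle makes it nonpositive. This is not yet a contradiction. However, if the better control is first mixed with a measure of full support, nondegeneracy makes the derivative strictly negative, and the proof is finished. The only preparation needed is the first variation formula, which we prove and which also gives necessity.

Each ingredient is classical. Increment formulas based on the adjoint equation go back at least to Rozonoer (1959). A convex combination of a dense sequence, with positive weights, is the usual way to construct a point of a convex set at which no proper supporting hyperplane exists; see the quasi relative interior of Borwein and Lewis (1992). Arguing at a last crossing is familiar from the theory of differential inequalities (Walter, 1970). Our contribution is to combine these devices so that they replace the projection argument.

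## 2. Assumptions and main theorem

The hypotheses are those of Clarke et al. (1998).

HYPOTHESIS A. *Both $f$ and $f'_x$ are continuous on $\mathbb R^n\times\mathbb U$, and for some $a>0$ the bound $\langle x,f(x,u)\rangle\le a(1+|x|^2)$ holds on that set.*

HYPOTHESIS B. *At every point of $\mathbb R^n$, $g$ is differentiable.*

Continuity of $g'$ is not required.

A *relaxed control* $\mathbf m$ assigns to each $t\in[0,T]$ a Borel probability measure $m(t)$ on $\mathbb U$, in such a way that $t\mapsto\int_{\mathbb U}\phi(u)\,m(t|du)$ is measurable for every $\phi\in C(\mathbb U)$ (see Warga, 1972). The relaxed controls form a convex set $\mathcal M$. An ordinary control $\mathbf u$ is identified with the family of Dirac measures $\delta_{u(t)}$. For a finite signed measure $\mu$ on $\mathbb U$, write

$$\tilde f(x,\mu)=\int_{\mathbb U}f(x,u)\,\mu(du),\qquad \tilde H(p,x,\mu)=\langle p,\tilde f(x,\mu)\rangle .$$

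The trajectory $\mathbf x$ and the adjoint function $\mathbf p$ of $\mathbf m\in\mathcal M$ are defined by

$$\dot x(t)=\tilde f(x(t),m(t)),\qquad x(0)=x_0, \tag{2.1}$$

$$\dot p(t)=-\tilde H'_x(p(t),x(t),m(t)),\qquad p(T)=g'(x(T)). \tag{2.2}$$

By Hypothesis A, the right side of (2.1) is locally bounded and locally Lipschitz in $x$, uniformly in $t$, and solutions obey $1+|x(t)|^2\le(1+|x_0|^2)e^{2aT}$. Thus (2.1) and the linear equation (2.2) have unique solutions on $[0,T]$, and all trajectories stay in one closed ball $B$. We again call $(\mathbf x,\mathbf m)$ an admissible pair, and we put $F(\mathbf m)=g(x(T))$.

PROBLEM $(\mathcal P_{rel})$. *Find an admissible pair $(\mathbf x,\mathbf m)$ for which $F(\mathbf m)$ is largest.*

The *level set* $\mathcal L_g(\bar{\mathbf x},\bar{\mathbf m})$ consists of the admissible pairs $(\mathbf x,\mathbf m)$ with $F(\mathbf m)=F(\bar{\mathbf m})$.

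THEOREM 2.1 (Clarke et al., 1998). *Assume Hypotheses A and B. For an admissible pair $(\bar{\mathbf x},\bar{\mathbf m})$, consider the following conditions, in which $\mathbf p$ is given by (2.2).*

*C1. Every $(\mathbf x,\mathbf m)\in\mathcal L_g(\bar{\mathbf x},\bar{\mathbf m})$ satisfies*

$$\tilde H(p(t),x(t),m(t))=\max_{u\in\mathbb U}H(p(t),x(t),u)\quad\text{for a.a. }t\in[0,T].$$

*C2. Every $(\mathbf x,\mathbf m)\in\mathcal L_g(\bar{\mathbf x},\bar{\mathbf m})$ satisfies (1.3).*

*Then C1 is necessary for global optimality of $(\bar{\mathbf x},\bar{\mathbf m})$ in $(\mathcal P_{rel})$, and C1 and C2 together are sufficient.*

In their introduction, Clarke et al. (1998) also state the sufficient condition for ordinary controls, assuming that the set of endpoints $x(T)$ of (1.1) is closed. Our method shows that this assumption can be omitted.

PROPOSITION 2.1. *Assume Hypotheses A and B, and let $(\bar{\mathbf x},\bar{\mathbf u})$ be an admissible pair of (1.1). If every admissible pair $(\mathbf x,\mathbf u)$ of (1.1) with $g(x(T))=g(\bar x(T))$ satisfies (1.2) and (1.3), then $(\bar{\mathbf x},\bar{\mathbf u})$ is globally optimal in $(\mathcal P)$.*

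The proposition is proved in Section 4 and plays no part in the proof of the theorem.

## 3. Proof of the main theorem

We begin with the first variation. Given $\mathbf m\in\mathcal M$ with trajectory $\mathbf x$ and adjoint function $\mathbf p$, put

$$h(t,u)=H(p(t),x(t),u),\qquad \tilde h(t,\mu)=\tilde H(p(t),x(t),\mu).$$

The function $h$ is continuous on $[0,T]\times\mathbb U$. For $\mathbf m'\in\mathcal M$, define

$$D(\mathbf m,\mathbf m')=\int_0^T\big[\tilde h(t,m'(t))-\tilde h(t,m(t))\big]dt,\qquad \rho(\mathbf m,\mathbf m')=\int_0^T\|m'(t)-m(t)\|\,dt,$$

where $\|\cdot\|$ is the total variation norm. The last integrand is measurable, since this norm is a supremum over a countable dense subset of the unit ball of $C(\mathbb U)$.

LEMMA 3.1. *The functional $F$ is continuous with respect to $\rho$. For fixed $\mathbf m$, as $\rho=\rho(\mathbf m,\mathbf m')\to0$,*

$$F(\mathbf m')=F(\mathbf m)+D(\mathbf m,\mathbf m')+o(\rho).$$

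*Proof.* Let $\mathbf y$ be the trajectory of $\mathbf m'$, and put $z=y-x$ and $\sigma=m'-m$. If $K$ bounds the norms of $f$ and $f'_x$ on $B\times\mathbb U$, then $|\dot z|\le K|z|+K\|\sigma\|$ almost everywhere. Gronwall's inequality gives $|z(t)|\le Ke^{KT}\rho$ on $[0,T]$, which proves continuity.

By (2.1) and (2.2), with the argument $t$ omitted,

$$\begin{aligned}
\frac{d}{dt}\langle p,z\rangle=\tilde H(p,x,\sigma)
&+\big[\tilde H(p,y,\sigma)-\tilde H(p,x,\sigma)\big]\\
&+\big[\tilde H(p,y,m)-\tilde H(p,x,m)-\langle\tilde H'_x(p,x,m),z\rangle\big].
\end{aligned}$$

The first term on the right has integral $D(\mathbf m,\mathbf m')$. The first bracket is at most $K|p|\,|z|\,\|\sigma\|$ in absolute value, so its integral is $O(\rho^2)$. The second bracket is $o(\rho)$ uniformly in $t$, because $f'_x$ is uniformly continuous on $B\times\mathbb U$. As $z(0)=0$, we get $\langle p(T),z(T)\rangle=D(\mathbf m,\mathbf m')+o(\rho)$. Finally, differentiability of $g$ at $x(T)$ gives $F(\mathbf m')-F(\mathbf m)=\langle p(T),z(T)\rangle+o(\rho)$. □

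In particular, $F$ is continuous along every segment in $\mathcal M$. Since $D(\mathbf m,\cdot)$ is affine and vanishes at $\mathbf m$, we also have

$$F\big((1-\lambda)\mathbf m+\lambda\mathbf m'\big)=F(\mathbf m)+\lambda D(\mathbf m,\mathbf m')+o(\lambda)\quad\text{as }\lambda\downarrow0. \tag{3.1}$$

Now put $c=F(\bar{\mathbf m})$, and fix a sequence $u_1,u_2,\dots$ dense in $\mathbb U$, with repetitions allowed.

**Necessity.** Let $\bar{\mathbf m}$ be optimal and let $F(\mathbf m)=c$. Then $\mathbf m$ is optimal too, so (3.1) gives $D(\mathbf m,\mathbf m')\le0$ for all $\mathbf m'\in\mathcal M$. Take $m'(t)=\delta_{u_k}$ on the measurable set

$$N_k=\{t:\ h(t,u_k)>\tilde h(t,m(t))\},$$

and $m'(t)=m(t)$ elsewhere. It follows that $N_k$ has measure zero. Outside $\bigcup_kN_k$, density gives $\max_u h(t,u)\le\tilde h(t,m(t))$. The reverse inequality holds because $m(t)$ is a probability measure. This proves C1.

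**Sufficiency.** Assume C1 and C2, and let $\boldsymbol\nu$ be the constant relaxed control

$$\nu(t)=\sum_{k=1}^\infty2^{-k}\delta_{u_k}.$$

Whenever $F(\mathbf m)=c$, we have

$$D(\mathbf m,\mathbf m')\le0\ \text{ for all }\mathbf m'\in\mathcal M,\qquad\text{and}\qquad D(\mathbf m,\boldsymbol\nu)<0. \tag{3.2}$$

Indeed, C1 gives the first inequality, and also the identity

$$D(\mathbf m,\boldsymbol\nu)=\sum_{k=1}^\infty2^{-k}\int_0^T\Big[h(t,u_k)-\max_{u\in\mathbb U}h(t,u)\Big]dt.$$

These integrands are continuous and nonpositive. By C2 and density, one of them is negative at some $\tau$, so the sum is negative.

Suppose that $F(\hat{\mathbf m})>c$ for some $\hat{\mathbf m}\in\mathcal M$. By continuity, there is $\varepsilon\in(0,1)$ such that

$$\mathbf w=(1-\varepsilon)\hat{\mathbf m}+\varepsilon\boldsymbol\nu$$

still satisfies $F(\mathbf w)>c$. Let $\mathbf m$ be the last point of the segment from $\bar{\mathbf m}$ to $\mathbf w$ at which $F=c$. By the intermediate value theorem, $F((1-\lambda)\mathbf m+\lambda\mathbf w)>c$ for $0<\lambda\le1$. Hence (3.1) and (3.2) give

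$$0\le D(\mathbf m,\mathbf w)=(1-\varepsilon)D(\mathbf m,\hat{\mathbf m})+\varepsilon D(\mathbf m,\boldsymbol\nu)<0.$$

This contradiction completes the proof of Theorem 2.1. □

## 4. Proof of the proposition on ordinary controls

We follow the same plan, with switching in time in place of convex combinations. Write $|E|$ for Lebesgue measure. For ordinary controls, $\rho(\mathbf u,\mathbf u')=2\,|\{t:u(t)\ne u'(t)\}|$. Put $c=F(\bar{\mathbf u})$, and suppose that $F(\hat{\mathbf u})>c$ for some control $\hat{\mathbf u}$.

First we perturb $\hat{\mathbf u}$ so that it takes every value $u_k$ on a part of positive measure of every time interval. This is a variant of the familiar construction of a set which meets each interval in positive but not full measure. List as $(I_j,v_j)$, $j\ge1$, all pairs in which $I_j\subset[0,T]$ is an interval with distinct rational endpoints and $v_j$ is one of the points $u_k$. Given $\varepsilon>0$, choose intervals $J_j\subset I_j$ of positive length with $|J_1|\le\varepsilon$ and $|J_{j+1}|\le|J_j|/3$. Put

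$$E_j=J_j\setminus\bigcup_{i>j}J_i\quad(j\ge1),\qquad E_0=[0,T]\setminus\bigcup_{j\ge1}E_j .$$

These sets partition $[0,T]$. Moreover, $|E_j|\ge|J_j|/2>0$ for $j\ge1$, and $\sum_{j\ge1}|E_j|\le3\varepsilon/2$. Let $\mathbf w$ equal $\hat{\mathbf u}$ on $E_0$ and $v_j$ on $E_j$ for $j\ge1$. By Lemma 3.1, we may fix $\varepsilon$ so small that $F(\mathbf w)>c$.

Next we join $\bar{\mathbf u}$ to $\mathbf w$. For $j\ge0$ and $s\in[0,1]$, the set

$$E_j^s=\big\{t\in E_j:\ |E_j\cap[0,t]|\le s|E_j|\big\}$$

has measure $s|E_j|$ and increases with $s$. Let $\mathbf u^s$ equal $\mathbf w$ on $\bigcup_{j\ge0}E_j^s$ and $\bar{\mathbf u}$ elsewhere. Then $\mathbf u^0=\bar{\mathbf u}$ almost everywhere, $\mathbf u^1=\mathbf w$, and $\rho(\mathbf u^s,\mathbf u^{s'})\le2T|s-s'|$. So $F(\mathbf u^s)$ is continuous in $s$. Fix the largest $s$ with $F(\mathbf u^s)=c$. Then $s<1$, and

$$F(\mathbf u^{s+\lambda})>c\quad\text{for }0<\lambda\le1-s. \tag{4.1}$$

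Let $h$ be the function associated with $\mathbf u^s$ as in Section 3. By (1.3), density and continuity, there are $j\ge1$ and $\eta>0$ such that

$$h(t,v_j)\le\max_{u\in\mathbb U}h(t,u)-\eta\quad\text{for all }t\in I_j.$$

By (1.2), the integrand of $D(\mathbf u^s,\mathbf u^{s+\lambda})$ is nonpositive almost everywhere, and is at most $-\eta$ almost everywhere on $E_j^{s+\lambda}\setminus E_j^s$. Lemma 3.1 therefore gives

$$F(\mathbf u^{s+\lambda})\le c-\lambda\eta|E_j|+o(\lambda),$$

which contradicts (4.1) for small $\lambda>0$. This proves Proposition 2.1. □
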